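# On the Size of Hilbert Bases of Magic Arrays and $t$-Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine the growth of the Hilbert bases of the cones of magic arrays and of $t$-designs, where entries and blocks may be repeated. For $n\times n$ magic squares, the largest magic constant in the Hilbert basis is $n^2/4+O(n)$, and the basis has $\big((1+o(1))\,n/(4e\ln^2n)\big)^{n^2}$ elements. In each fixed dimension $d\ge3$, these two quantities are $2^{\Theta(n^{d-1})}$ and $2^{\Theta(n^{2d-1})}$. Finally, for fixed $k>t\ge1$ with $k\ge3$ and for large $v$, an indecomposable $t$-$(v,k,\lambda)$ design exists for every $\lambda\le2^{cv^t}$ that satisfies the divisibility conditions. This is best possible up to the value of $c=c(t,k)>0$.

## 1 Introduction

Many regular combinatorial structures are the lattice points of a pointed rational cone. The Hilbert basis of the cone then lists the indecomposable structures, of which all others are sums.

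**Definition 1.1** *A magic array of order $n$, dimension $d$ and constant $s$ is an $n\times\cdots\times n$ array of non-negative integers in which every axis-parallel line and each of the $2^{d-1}$ main diagonals has sum $s$. A $t$-$(v,k,\lambda)$ design is a multiset of $k$-subsets of $\{1,\dots,v\}$ that covers every $t$-subset exactly $\lambda$ times. A non-zero array or design is indecomposable if it is not the sum of two non-zero ones.*

We write $H(n,d)$ for the set of indecomposable magic arrays. Ahmed, De Loera and Hemmecke [1] compute this set as the first step in counting magic arrays. Hemmecke [12] names magic arrays and $t$-designs as applications of his project-and-lift algorithm, which needed about ten days to find $|H(6,2)|=522{,}347$. Without the diagonal conditions, the Hilbert basis for $d=2$ would consist of the $n!$ permutation matrices. These computations raise the following problem.

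**Problem 1.2** *How many indecomposable magic arrays and $t$-designs are there, and how large can $s$ and $\lambda$ be?*

For squares we find both answers with their leading constants.

**Theorem 1.3** *As $n\to\infty$, the largest magic constant in $H(n,2)$ is $n^2/4+O(n)$, and*
$$|H(n,2)|=\left((1+o(1))\,\frac{n}{4e\ln^2n}\right)^{n^2}.$$
*All but a fraction $o(1)$ of the elements have magic constant $(1+o(1))\,n^2/(4\ln^2n)$.*

From dimension three on, the magic constants become exponential. Here we find the order of the exponents.

**Theorem 1.4** *Fix $d\ge3$. There are $c,C>0$ such that, for all large $n$, every positive integer $s\le2^{cn^{d-1}}$ is the constant of an element of $H(n,d)$, and no $s>2^{Cn^{d-1}}$ is. Moreover, $|H(n,d)|=2^{\Theta(n^{2d-1})}$. The same holds if some or all diagonal conditions are dropped.*

Call a positive integer $\lambda$ *admissible* if $\binom{k-i}{t-i}$ divides $\lambda\binom{v-i}{t-i}$ for $0\le i<t$. This is necessary for any $t$-$(v,k,\lambda)$ design to exist.

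**Theorem 1.5** *Fix $k>t\ge1$ with $k\ge3$. There are $c,C>0$ such that, for all large $v$, an indecomposable $t$-$(v,k,\lambda)$ design exists for every admissible $\lambda\le2^{cv^t}$, and for no $\lambda>2^{Cv^t}$. The number of indecomposable designs, over all $\lambda$, is $2^{\Theta(v^{k+t})}$.*

Let us compare this with earlier work. For squares, general bounds on zero-sum sequences in a planar box [17] give $s=O(n^2)$ with a larger constant. We know of no earlier asymptotic determination of $\ln|H(n,d)|$.

The upper bounds in Theorems 1.4 and 1.5 are standard; compare Alon and Berman [2]. For regular hypergraphs, which correspond to $t=1$, large indecomposable examples were found in [2, 3, 9], and we claim no novelty for the order of the largest $\lambda$ in that case. Indecomposable triple systems were studied by Kramer [14], and Archdeacon and Dinitz [4] showed that they exist for every $\lambda$. By Theorem 1.5, the least number of points needed for this is $\Theta(\sqrt{\log\lambda})$ when repeated blocks are allowed. Our results do not concern simple designs.

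Encoding linear equations in line-sum arrays is the idea behind the universality theorems of Gromova [11] and of De Loera and Onn [7]. The difficulty here is to let a positive proportion of all lines take part in the encoding. For this we use local exchanges in an algebraic design, an idea familiar from Keevash's work [13].

In Section 2 we show that an indecomposable square with a large constant nearly splits into many blocks. In Section 3 we deduce Theorem 1.3. In Section 4 we construct indecomposable orthogonal arrays, and in Section 5 we apply them to prove Theorems 1.4 and 1.5.

## 2 Structure of Indecomposable Magic Squares

We begin with one equation. The first claim of the next lemma is due to Lambert [15], and the second is a dual form of a theorem of Sissokho [18]. Our proof of the second repeatedly forms an S-vector in the sense of [12].

**Lemma 2.1** *Let $(w_i,h_i)\in\mathbb Z^2$, $i=1,\dots,\ell$, with all $w_i\ne0$. Suppose that $\sum w_i=0$ and that no non-empty proper subsum of the $w_i$ vanishes. Then $\ell\le2\max|w_i|$, and*
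$$\sum h_i\le\Delta:=\max\big(\{0\}\cup\{w_ih_j-w_jh_i: w_i>0>w_j\}\big).$$

**Proof.** Put $W=\max|w_i|$. Order the $w_i$ by taking a positive one whenever the current sum is non-positive, and a negative one otherwise. The $\ell$ non-empty partial sums are distinct and lie in $(-W,W]$. This gives the first claim.

For the second we use induction on $\ell$. Among the vectors with $w>0$ choose $u$ with $h/w$ least. Among those with $w<0$ choose $z$ with $h/w$ greatest. If their first components cancel, then $\ell=2$, and $\det(u,z)$ is a positive integer multiple of $\sum h_i$. The claim follows in this case.

Otherwise replace $u,z$ by $u+z$, which preserves the hypotheses. We have $\det(u',u)\le0$ for every $u'$ with positive first component, and $\det(z,z')\le0$ for every $z'$ with negative first component. Hence $\det(u',u+z)\le\det(u',z)$ and $\det(u+z,z')\le\det(u,z')$. So $\Delta$ does not increase. □

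For the rest of this section, let $X\in H(n,2)$ have constant $s>200n$. Call the cells of one diagonal *red* and those of the other *blue*. A permutation matrix $P$ has *type* $(a,b)=(a(P),b(P))$ if it contains $a$ red and $b$ blue cells. The types $(0,0)$, $(1,0)$ and $(0,1)$ are *light*.

Every non-negative integer matrix with constant line sums is a sum of permutation matrices. We call any such expression for $X$ a *decomposition*, and its $s$ summands *terms*. The vectors $v(P)=(a-1,b-1)$ of the terms sum to zero. Since $X$ is indecomposable, no non-empty proper subfamily of them does.

If the most frequent light type $\beta$ of a decomposition is $(0,1)$, we reflect the square to exchange the colours. We then define the *height* and the *weight* of a term by
$$h=b-1,\qquad w=\begin{cases}a-b&\text{if }\beta=(0,0),\\ a-1&\text{if }\beta=(1,0).\end{cases}$$
The terms of type $\beta$ are the *bulk* terms. They have weight $0$ and height $-1$. A *group* is a minimal non-empty family of non-bulk terms with total weight $0$.

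**Lemma 2.2** *Every decomposition has at most $66n$ non-bulk terms. However they are partitioned into groups, exactly one group has non-negative total height, and this height is at least $s-66n$.*

**Proof.** First, consider a subfamily with $\sum v\le0$ in both components, and let $\lambda$ be the number of its light terms. We claim that it has at most $8\lambda$ terms. We have $-2\lambda\le\sum(a+b-2)\le0$, and therefore $|\sum(a-b)|\le2\lambda$. There are at most $2\lambda$ terms with $a+b\ge3$, and their values $a+b$ add up to at most $6\lambda$. Type $(1,1)$ does not occur, and the types $(2,0)$ and $(0,2)$ do not both occur. Hence at most $(2\lambda+6\lambda+\lambda)/2$ terms have $a+b=2$. The claim follows.

Next, suppose that two light types occur $y>4n$ and $z>4n$ times. Their vectors form a basis of $\mathbb Z^2$, in which every $v(P)$ has coordinates of absolute value at most $n$. The other terms sum to $(-y,-z)$ in this basis. Consider the polytope of coefficient vectors, with entries in $[0,1]$, for which these other terms sum to $(-y/2,-z/2)$. A vertex has at most two fractional entries. Discarding them gives a subfamily with sum $(-y',-z')$, where $0<y'<y$ and $0<z'<z$. Adding $y'$ and $z'$ terms of the two types gives a proper zero-sum subfamily, a contradiction.

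Thus at most $8n$ non-bulk terms are light. By the first claim, applied to all terms, the number $z$ of bulk terms is at least $s/8-8n>17n$.

A group of height $j$ has $\sum v=(j,j)$ or $(0,j)$, according to $\beta$. So the groups of negative height have together at most $64n$ terms and total height at least $-16n$. The heights of all groups add up to $z$.

A group of height $j\in[0,z]$ gives a zero sum together with $j$ bulk terms, so it must be the only group. If two groups had non-negative height, both heights would therefore exceed $z$. This would give $z>2z-16n$, which is false. So there is exactly one such group, and its height is at least $z$. It has at most $2n$ terms by Lemma 2.1. Consequently $z\ge s-66n$. □

We call this group the *main group*. Its height exceeds $n$, so it is not a single term. Hence its terms have non-zero weights, and both signs occur.

Let $F$ be a non-empty family of permutation matrices. Its *components* are those of the bipartite graph on rows and columns given by the support of $\sum F$. Each component has equally many rows and columns. Some subfamily with at most $n$ members has the same components, since one matrix has $n$ components and we need only add matrices that lower this number.

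We regard a cell $(i,j)$ as an arc from the component of row $i$ to the component of column $j$, with loops allowed. Every permutation matrix then becomes a *circulation*, that is, a multiset of arcs with equal in-degree and out-degree at each vertex. Every circulation is a sum of simple directed cycles.

**Lemma 2.3** *Every simple directed cycle can be completed to a permutation matrix by cells from the support of $\sum F$.*

**Proof.** The cycle uses one row and one column of each component that it visits. In a connected regular bipartite multigraph, every non-empty proper set of rows has more neighbours than elements. By Hall's theorem, a perfect matching remains after deleting one row and one column. □

**Proposition 2.4** *We can write $X=B+Y$, where $B$ and $Y$ are non-negative integer matrices with constant line sums, the line sum of $Y$ is at most $67n$, and the number $\kappa$ of components of the support of $B$ satisfies*
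$$s\le\kappa^2/4+O(n).$$

**Proof.** Fix a type $\beta$ that is the bulk type of some decomposition. Among the decompositions with bulk type $\beta$, choose one with as many non-bulk terms as possible. Subject to this, minimize $\sum w^2$. Below we rewrite sums of at most $2n+2$ terms. More than $66n$ terms of type $\beta$ survive such a change, so the bulk type stays the same by Lemma 2.2.

*Case 1: $\beta=(0,0)$.* Choose a family $F_1$ of at most $n$ bulk terms with the same components as the whole bulk. Let $B$ be the sum of the other bulk terms. Among these choose a family $F_2$ of at most $n$ terms with the same components as $B$.

We form arcs with respect to $F_2$, and call a circulation *coloured* if it contains a red or blue cell. Its weight is its number of red cells minus its number of blue cells. Note that a circulation for $F_2$ is also one for $F_1$.

Let $P,Q$ be terms of weights $p>0$ and $-q<0$. We claim:

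1. $P+Q$ is not a sum of three coloured circulations, and neither $P$ nor $Q$ is a sum of two.
2. If $P+Q=G_1+G_2$ with coloured circulations $G_i$, then $w(G_1)\notin(-q,p)$.

Suppose that $P+Q=G_1+G_2+G_3$ with all $G_i$ coloured. For $i=1,2$, take a coloured cycle in $G_i$ that is simple with respect to $F_i$, and complete it by cells of $F_i$ to a permutation matrix $R_i$. The matrix
$$\textstyle\sum F_1+\sum F_2+P+Q-R_1-R_2$$
is non-negative, has constant line sums and contains $G_3$. We obtain at least three non-bulk terms in place of two, a contradiction. The same argument with one cycle applies to $P$ or $Q$ alone. This proves 1.

In the situation of 2, claim 1 shows that the coloured cells of $G_1$ lie on one simple cycle. Complete it by cells of $F_2$ to $R$, and decompose $\sum F_2+P+Q-R$. By maximality, exactly one of the resulting terms is coloured. Thus the weights $p,-q$ are replaced by $w(G_1),w(G_2)$, which have the same sum. Minimality of $\sum w^2$ gives 2.

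By 1, the coloured cells of $P$ and of $Q$ lie on simple cycles $C\subseteq P$ and $C'\subseteq Q$. The remainders are uncoloured circulations, so both claims also apply to $C+C'$. Let $\ell,\ell'$ be the numbers of coloured arcs of $C,C'$. Then $p\le\ell$ and $q\le\ell'$. We show that
$$p+q\le2(\kappa+1)-\ell-\ell'.\tag{1}$$

Let $U$ be the set of vertices that are the tail of a coloured arc in both cycles. If $|U|\le1$, then $\ell+\ell'\le\kappa+1$, and (1) follows. So let $|U|\ge2$.

The two cycles visit $U$ in the same cyclic order. Indeed, if $u,u',u''\in U$ appeared in this order on $C$ and in the opposite order on $C'$, then
$$C[u,u']+C'[u',u],\qquad C[u',u'']+C'[u'',u'],\qquad C[u'',u]+C'[u,u'']$$
would contradict 1. Here $C[u,u']$ is the path from $u$ to $u'$ along $C$.

Hence $U$ cuts the cycles into pairs of coloured paths $S_j\subseteq C$ and $S'_j\subseteq C'$ with equal ends. The numbers $\delta_j=w(S_j)-w(S_j')$ sum to $p+q$, so some $\delta_j$ is positive. Exchanging $S_j$ and $S_j'$ gives two coloured circulations, one of weight $p-\delta_j$. By 2, we get $\delta_j\ge p+q$.

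Let $S_j$ and $S_j'$ contain $\alpha$ and $\alpha'$ coloured arcs. Only the first arc of either path has its tail in $U$. Therefore $\ell'+\alpha\le\kappa+1$ and $\ell+\alpha'\le\kappa+1$. Since $\delta_j\le\alpha+\alpha'$, this proves (1).

If $\ell\le\ell'$, then (1) and $p\le\ell$ give
$$q\ell+p\ell'=(p+q)\ell+p(\ell'-\ell)\le2\ell(\kappa+1-\ell)\le(\kappa+1)^2/2.$$
The case $\ell'\le\ell$ is symmetric. At most one cell has both colours, so $2b(P)+p\le\ell+1$ and $2b(Q)-q\le\ell'+1$. Consequently
$$p\,h(Q)+q\,h(P)\le\tfrac12\big(p(\ell'+1)+q(\ell+1)\big)\le(\kappa+1)^2/4+n.$$
This holds for all $P,Q$ as above. Lemma 2.1, applied to the main group, gives $s\le(\kappa+1)^2/4+67n$.

*Case 2: $\beta=(1,0)$.* Let $B$ be the sum of all bulk terms, and let $F$ consist of at most $n$ of them with the same components. By maximality, every permutation matrix in the support of $\sum F$ has exactly one red cell. Hence every doubly stochastic matrix on this support has red sum $1$.

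Write $\rho(i,j)=1$ for red cells and $\rho(i,j)=0$ for the others. Perturbing $\sum F/|F|$ along a cycle of the bipartite support graph shows that the alternating sum of $\rho$ on that cycle vanishes. So there is an integer function $\pi$ on the rows and columns with $\rho(i,j)=\pi(i)-\pi(j)$ on the support. Normalize it to have minimum $0$ on each component.

Suppose that $\pi$ reaches a value $\theta\ge1$ on a component. Then some support cell joins its part $\{\pi\ge\theta\}$ to its part $\{\pi<\theta\}$. All such cells are red, with row value $\theta$ and column value $\theta-1$. Every member of $F$ contains equally many of them, namely the excess of rows over columns in the first part. As each member has only one red cell, this happens for at most one component and one $\theta$. Thus $\pi$ takes values in $\{0,1\}$ and vanishes outside one component $K^*$.

Put $\tau(i,j)=\rho(i,j)-\pi(i)+\pi(j)$ for every cell. Then $\tau$ vanishes on the support of $\sum F$, and $\tau(R)=a(R)-1$ for every permutation matrix $R$. If a circulation $G$ has $j$ arcs with tail $K^*$, then $|\tau(G)-\rho(G)|\le j$.

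Choose a term $P$ with $a(P)\ge2$. Among the terms with $a=0$, choose $Q$ with $b':=b(Q)$ greatest. As in claim 1, the blue cells of $Q$ lie on one simple cycle $C'\subseteq Q$, since otherwise $Q+\sum F$ would yield two non-bulk terms. This cycle has at least $b'$ vertices and no red arc.

Since $\tau(P)>0$, the support of $P+Q$ contains a simple cycle with positive $\tau$. Let $C$ be one for which this value is least. We claim that at most five red arcs of $C$ have their tails on $C'$.

Otherwise, there are common vertices $u,u'$ such that both $C[u,u']$ and $C[u',u]$ contain at least three red arcs. The circulation $C[u,u']+C'[u',u]$ has $\tau\ge3-2>0$. So it contains a simple cycle $C''$ with
$$0<\tau(C'')\le\rho(C[u,u'])+1\le\rho(C)-2<\tau(C),$$
a contradiction. It follows that $\rho(C)+b'\le\kappa+5$.

Complete $C$ to a permutation matrix $R$ by Lemma 2.3. Then $a(R)\ge2$ and $(a(R)-1)+b'\le\kappa+6$. Rewrite $\sum F+P+Q$ so that $R$ is a term. The new terms contain at most $2n$ blue cells altogether.

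Now every group consists of one term with $a\ge1$ together with $a-1$ terms that have no red cell. Form the group of $R$ from those terms without red cells that have the most blue cells. If its height were negative, all remaining terms without red cells would have $b\le1$. Every other group would then have height less than $n$, contrary to Lemma 2.2. So it is the main group, and
$$s-66n\le(a(R)-1)\,b'+2n\le(\kappa+6)^2/4+2n.\qquad\square$$

## 3 Counting Indecomposable Magic Squares

The next construction uses about $2\sqrt s$ rows to force indecomposability, and leaves the rest of the square free.

**Lemma 3.1** *Let $a\ge6$ be even, $s=a(a+1)$ and $\nu=n-2a-1\ge4$. One can fill all but a $\nu\times\nu$ subarray of the square so that the following holds. Every non-negative integer filling of this subarray with line sums $s$, and with zeros in its coloured cells, gives an element of $H(n,2)$. At least one such filling exists.*

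**Proof.** Put $i^*=n+1-i$. Choose disjoint index sets $I=I^*$ and $J$, of sizes $a$ and $a+1$, that contain no fixed point of $*$. Let $\sigma$ permute each of $I$ and $J$ in a single cycle, with $\sigma(i)\ne i^*$ throughout. Such cycles exist because a complete graph on at least six vertices remains Hamiltonian when a matching is deleted.

For $i\in I$, put $a+1$ in cell $(i,i)$ and $s-a-1$ in cell $(i,\sigma(i))$. For $j\in J$, put $a$ in cell $(j,j^*)$ and $s-a$ in cell $(j,\sigma(j)^*)$. Put zeros elsewhere in the rows $I\cup J$ and the columns $I\cup J^*$.

Every filling as in the statement gives a magic square $X$. One exists by Hall's theorem, since each line has at most two coloured cells and $\nu\ge4$.

Let $Y\le X$ be magic with constant $r$. Comparing row $i$ with column $\sigma(i)$ shows that the entries $Y_{ii}$, $i\in I$, are equal. So $a$ divides $r$. In the same way, $a+1$ divides $r$. Hence $r\in\{0,s\}$. □

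To count the fillings we use geometric random variables, as Barvinok and Hartigan [5] do.

**Lemma 3.2** *If $\nu\sim n$ and $s/\nu\to\infty$, then there are at least $\exp\big(\nu^2\ln(es/\nu)-o(n^2)\big)$ fillings in Lemma 3.1.*

**Proof.** Fix a small $\varepsilon>0$. Put independent geometric variables of mean $\mu=(1-\varepsilon)s/\nu$ in the $N\ge\nu^2-2\nu$ uncoloured cells. By a fourth moment bound, a given line sum lies outside $[(1-2\varepsilon)s,(1-\varepsilon/2)s]$ with probability $O_\varepsilon(\nu^{-2})$. So with probability $1-o(1)$ all line sums lie in this interval.

A single outcome with this property has probability at most
$$\mu^{-N}\exp\big(-(1-2\varepsilon)s\nu/(1+\mu)\big).$$
Hence there are at least $\exp\big(\nu^2(\ln(es/\nu)-O(\varepsilon))\big)$ such outcomes.

Raising all line sums to $s$ is a transportation problem on the uncoloured cells, with supplies and demands in $[\varepsilon s/2,2\varepsilon s]$. Any three rows are together adjacent to all columns. One or two rows have supply at most $4\varepsilon s$, and their neighbours have demand at least $(\nu-2)\varepsilon s/2$. So the problem is feasible.

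A basic solution is integral and has fewer than $2\nu$ non-zero entries. Each completed filling therefore arises from at most $(\nu^2(s+1))^{2\nu}=e^{o(n^2)}$ outcomes. Finally, let $\varepsilon\to0$. □

**Proof of Theorem 1.3.** Proposition 2.4 and $\kappa\le n$ give $s\le n^2/4+O(n)$. Lemma 3.1 with $4\le\nu\le7$ gives the matching lower bound.

Put $L=\ln n$ and $\Phi=\ln\big(n/(4eL^2)\big)$. Take $2a+1=n/L+O(1)$ in Lemmas 3.1 and 3.2. Then
$$n^{-2}\ln|H(n,2)|\ge\big(1-2/L+O(L^{-2})\big)\ln\frac{en}{4L^2}-o(1)=\Phi-o(1).$$

For the upper bound, recall that there are at most $(e(1+S/E))^E$ vectors in $\mathbb Z_+^E$ with sum at most $S$. In particular, the squares with $s\le n^2/L^3$ are negligible. Fix a larger $s$ that occurs in $H(n,2)$, and write $s=y^2n^2/(4L^2)$. Then $\ln(s/n)\sim L$. Proposition 2.4 gives $\kappa\ge(1-o(1))\,yn/L$.

There are at most $n^{2n}$ choices for the components of $B$. Fix one, and let $xn^2$ be the number of cells whose row and column lie in different components. Then
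$$xn^2\ge n^2-(n-\kappa+1)^2-(\kappa-1)=(\kappa-1)(2n-\kappa).\tag{2}$$
The entries of $X$ in these cells sum to at most $67n^2$, and the others sum to at most $sn$. So the logarithm of the number of choices for $X$, divided by $n^2$, is at most
$$(1-x)\ln\big(e(1+s/n)\big)+g(x),\tag{3}$$
where $g(x)=-(1-x)\ln(1-x)+x\ln\big(e(1+67/x)\big)$. The function $g$ is bounded, and it tends to $0$ with $x$.

If $x\ge L^{-1/2}$, then (3) is at most $L-\sqrt L+O(1)$, which is again negligible. Otherwise (2) gives $\kappa=o(n)$ and $x\ge(2-o(1))y/L$. Then (3) is at most
$$\Phi+2+2\ln y-(2-o(1))y+o(1).$$
The function $2+2\ln y-2y$ is strictly concave and has its maximum $0$ at $y=1$. Summing over the $e^{o(n^2)}$ choices of $s$ and of the components proves the formula. The same estimate shows that, for fixed $\varepsilon>0$, the elements with $|y-1|\ge\varepsilon$ form a fraction $e^{-\Omega(n^2)}$ of $H(n,2)$. □

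## 4 Construction of Indecomposable Orthogonal Arrays

Fix $k>t\ge1$ with $k\ge3$. Put $K=\binom kt\ge3$, and fix a prime $q>2K^2+1$. Constants in this section depend only on these parameters.

Let $G$ be a vector space over $\mathbb F_q$ with $m$ elements. We call the elements of $G^k$ *points*. A *tuple* assigns values in $G$ to $t$ of the $k$ coordinates, and a point *covers* the $K$ tuples that it extends. An *orthogonal array of index $s$* is a function $X:G^k\to\mathbb Z_+$ that covers every tuple with total multiplicity $s$. It is indecomposable if no orthogonal array $Y\le X$ has index strictly between $0$ and $s$. We identify sets with their indicator functions.

**Proposition 4.1** *There is $c>0$ such that the following holds for all large powers $m$ of $q$. For every $1\le s\le2^{cm^t}$ there is an indecomposable orthogonal array of index $s$. Their number is at least $(s/m^k)^{(m/q^2)^k}$.*

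We start from the array of index one
$$\mathcal L=\{(f(1),\dots,f(k)) : f\in G[x],\ \deg f<t\}.$$
For $g\in G$ and $f\in\mathbb F_q[x]$, write $gf=(f(1)g,\dots,f(k)g)$. A *box* with base $z\in\mathcal L$ and direction $g\ne0$ consists of the two sets
$$B^+=\{z+gf:\deg f<t\},\qquad B^-=\{z+gf:f\text{ monic of degree }t\}.$$
By interpolation, they cover the same tuples, each exactly once. Moreover, $B^+\subseteq\mathcal L$ and $B^-\cap\mathcal L=\emptyset$.

For a $t$-set $T\subseteq\{1,\dots,k\}$ put $p_T=\prod_{i\in T}(x-i)$. The point $z+gf$ of $B^+$ shares its tuple on $T$ with the point $z+g(f+p_T)$ of $B^-$. So the tuples of a box are the edges $\{f,f+p_T\}$ of a $K$-regular bipartite graph $\Gamma$ on these polynomials. Let $D$ be the set of all differences $p_T-p_{T'}$.

**Lemma 4.2** *Let $\Pi$ be a set of polynomials of degree less than $t$, no two distinct members of which differ by an element of $D$. Then $\Gamma-\Pi$ is connected.*

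**Proof.** The $t+1$ polynomials $p_T$ with $T\subseteq\{1,\dots,t+1\}$ are linearly independent. So their differences span the polynomials of degree less than $t$. As $q$ is prime, $\Gamma$ is connected.

Let $f\in\Pi$, and consider two neighbours $f+p_T$ and $f+p_{T''}$. Choose a third $t$-set $T'$. Then
$$f+p_T,\quad f+p_T-p_{T'},\quad f+p_T-p_{T'}+p_{T''},\quad f+p_{T''}-p_{T'},\quad f+p_{T''}$$
is a walk that avoids $\Pi$. Thus every path can be led around $\Pi$. □

A *network* consists of boxes $B_1,\dots,B_N$ and a set of points of $\bigcup B_j^+$, called *ports*, with two properties.

- Two different sets $B_j^+$ have at most one common point, and such a point is a port.
- The ports in each $B_j^+$ correspond to a set $\Pi$ as in Lemma 4.2.

To a network and an integer $r$ we associate the system
$$\sum_{j:\,z\in B_j^+}x_j=r\qquad\text{for every port }z.\tag{4}$$

**Lemma 4.3** *Suppose that (4) has an integer solution $x\in[0,s]^N$ for $r=s$, and no integer solution for $0<r<s$. Then*
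$$X=s\mathcal L+\sum_jx_j(B_j^--B_j^+)$$
*is an indecomposable orthogonal array of index $s$.*

**Proof.** The function $X$ is non-negative, covers each tuple $s$ times and vanishes at the ports. If two boxes cover a common tuple, then the point of $\mathcal L$ covering it is their common port. In particular, the sets $B_j^-$ are pairwise disjoint, since a common point would give $K$ common points in $\mathcal L$.

Let $Y\le X$ have index $r$. A tuple of $B_j$ that does not belong to a port is covered, within the support of $X$, only by the two ends of its edge in $\Gamma$. The values of $Y$ at these ends sum to $r$. By Lemma 4.2, $Y$ has a constant value $x'_j$ on $B_j^-$. Counting how often a tuple of a port is covered shows that $x'$ solves (4). Hence $r\in\{0,s\}$. □

**Lemma 4.4** *There is $c'>0$ such that, for large $m$ and $1\le s\le2^{c'm^t}$, a network as in Lemma 4.3 exists.*

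**Proof.** Let $1,\varepsilon_1,\dots,\varepsilon_\ell$ be the binary digits of $s$, starting with the leading one. Write $\bar y=r-y$. Consider the equations $y_0+\bar u_0=r$ and $y_\ell=r$, together with
$$u_{i-1}+\bar u_i=r,\qquad y_{i-1}+\bar y'_i=r,\qquad y_{i-1}+y_i'+\varepsilon_iu_i+\bar y_i=r\qquad(1\le i\le\ell).$$
They say that $u_i=u_0=y_0$, that $y_i=2y_{i-1}+\varepsilon_iu_0$, and hence that $r=su_0$. So an integer solution requires $s\mid r$. For $r=s$ there is one with all values in $[0,s]$. Each unknown occurs in at most three equations, and at most once in each.

By the choice of $q$, we can scale the monomials to get a basis $f_1,\dots,f_t$ of the polynomials of degree less than $t$ with $f_j,2f_j\notin D$. Put $f_{t+1}=f_1$. We make the following choices uniformly and independently.

- For each unknown, choose a base $z\in\mathcal L$ and a direction $g\in G$ of a box. Assign to its occurrences distinct ports among $z$, $z+gf_1$ and $z+2gf_1$.
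- For each equation, choose a port in $\mathcal L$.
- Join the port $z_0$ of each occurrence to the port of its equation by a *wire* of $h\in\{t,t+1\}$ boxes. Take $h$ odd if the occurrence is barred, and even otherwise. Box $j$ has base $z_{j-1}$, direction $g_j$, and ports $z_{j-1}$ and $z_j=z_{j-1}+g_jf_j$. If $h=t+1$, choose $g_{t+1}\in G$. The requirement that $z_h$ be the port of the equation then determines $g_1,\dots,g_t$.

Suppose that no direction is zero and that the sets $B_j^+$ meet only as prescribed. Then we have a network. Along the wire of an unknown $y$, system (4) forces the values $\bar y,y,\bar y,\dots$. So (4) is equivalent to the equations above. It remains to avoid the bad events that a direction is zero, or that two sets $B_i^+,B_j^+$ have an unprescribed common point.

Every direction is uniform in $G$. Every point $z+gf$ of a set $B_j^+$, for fixed $f$, is uniform in $\mathcal L$. So a direction is zero with probability $1/m$. Two boxes that depend on disjoint sets of choices meet with probability at most $q^{2t}m^{-t}$.

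Now consider two boxes that depend on a common choice. Both belong to the structure formed by one unknown and its wires, or to the structure formed by the wires of one equation. The far ends of these wires are independent and uniform. Since $(g_1,\dots,g_t)\mapsto\sum g_jf_j$ is a bijection $G^t\to\mathcal L$, all directions in the structure are independent and uniform.

Follow the shortest chain of boxes from one of the two boxes to the other. The difference of a point of the first and a point of the second is $\sum g_j\phi_j$, with one fixed polynomial $\phi_j$ of degree less than $t$ for each box of the chain. Each inner box contributes a non-zero $\phi_j$. So all $\phi_j$ vanish only if the two points are a prescribed common port. The bad event for such a pair therefore has probability at most $q^{2t}/m$.

There are $N=O(1+\log s)$ boxes. Each depends on $O(1)$ choices, and each choice affects $O(1)$ boxes. Thus the bad events sharing a choice with a given one have total probability $O(1/m+Nm^{-t})$. This is less than $1/8$ if $c'$ is small and $m$ is large. By the asymmetric Lovász local lemma [16], all bad events can be avoided. □

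**Proof of Proposition 4.1.** Let $G_0$ be a hyperplane of $G$, and put $m_0=m/q$. There are $q^t$ distinct sets $z+G_0^k$ with $z\in\mathcal L$, and each tuple is covered by exactly one of them. On each of these sets we may therefore place a translate of any orthogonal array of index $s$ over $G_0$. On the first we place the array given by Lemmas 4.3 and 4.4, taking $c=c'q^{-t}$. This makes the whole array indecomposable.

It remains to count the choices on the second set. Put $\rho=\lfloor s/m_0^{k-t}\rfloor$. Adding a multiple of an array of index one to the constant function $\rho$ gives an array of index $s$ with all entries at least $\rho$.

For a fixed non-zero $g\in G_0$, the set $G_0^k$ splits into $(m/q^2)^k$ translates of $(\mathbb F_qg)^k$. On each we may independently add $0,1,\dots,\rho$ times a translate of $B^--B^+$. As $\rho+1\ge s/m^k$, the bound follows. □

## 5 Applications

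The upper bounds in both applications come from the following standard estimate.

**Lemma 5.1** *Let $A\in\{0,1\}^{M\times N}$ have between $1$ and $\omega$ ones in each column. Consider the cone of all $x\ge0$ with $Ax=s\mathbf 1$ for some $s$. It has at most $(N+1)^M$ extreme rays. Every element of its Hilbert basis has $s\le N\omega^{M/2}$, and there are at most $(N\omega^{M/2}+1)^N$ such elements.*

**Proof.** Extreme rays correspond to vertices of $\{x\ge0:Ax=\mathbf 1\}$. A vertex is determined by its support, which has at most $M$ elements. By Cramer's rule and Hadamard's inequality, each ray has an integer generator with $s\le\omega^{M/2}$.

By Carathéodory's theorem, a Hilbert basis element is a non-negative combination of at most $N$ such generators. No coefficient exceeds $1$, since otherwise a generator could be split off. This bounds $s$. Finally, all entries are at most $s$. □

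### 5.1 Magic Arrays

**Problem.** Given $d\ge3$, a large $n$ and $s\le2^{cn^{d-1}}$, find indecomposable magic arrays with constant $s$.

**Solution.** Take $k=d$ and $t=d-1$. An orthogonal array of index $s$ is then an array with all line sums $s$. Choose a power $m$ of $q$ with $n/(5q)<m\le n/5$.

By Evans' theorem [8], a Latin square of order $m$ embeds in one of every order $n\ge2m$. So there is a quasigroup on $n$ symbols with a subquasigroup $S$ of size $m$. Let $f(x_1,\dots,x_{d-1})$ be the iterated product. The *Latin cells*, those with $x_d=f(x_1,\dots,x_{d-1})$, meet every line once. A line that meets $S^d$ has its Latin cell in $S^d$.

Put $s$ in the Latin cells outside $S^d$, an array from Proposition 4.1 in $S^d$, and zeros elsewhere. All line sums are $s$. Restricting to $S^d$ shows that the array is indecomposable, even without diagonal conditions. It remains to order the symbols on each axis so that each diagonal avoids $S^d$ and contains exactly one Latin cell.

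Put $j^*=n+1-j$ and $J=2^d$. The *corners* of a position $j$ are the elements of $\{j,j^*\}^{d-1}$. They are the first $d-1$ coordinates of the diagonal cells with last coordinate $j$.

On each of the first $d-1$ axes, assign distinct random symbols outside $S$ to the positions $j,j^*$ with $j\le J$. Two distinct corners of these positions get the same value of $f$ with probability $O(1/n)$. So we can make all these values distinct. Next, put $S$ at positions $J+1,\dots,J+m$ of the first axis and at positions $J+m+1,\dots,J+2m$ of the second. Then no diagonal meets $S^d$. Complete the first $d-1$ orders arbitrarily.

On the last axis, for $j=1,\dots,2^{d-1}$, give position $j$ the value of $f$ at the corner that belongs to the $j$th diagonal. These symbols are distinct, and they create exactly one Latin cell on each diagonal. At each remaining position, forbid the values of $f$ at its corners.

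Each position forbids at most $2^{d-1}$ symbols. Each symbol is allowed in at least $2J-2-2^{d-1}\ge2^{d-1}$ remaining positions. By Hall's theorem, the remaining symbols can be assigned to allowed positions. The array is now magic.

Taking $s=\lfloor2^{cm^{d-1}}\rfloor$, with $c$ from Proposition 4.1, gives $2^{\Omega(n^{2d-1})}$ different arrays. The upper bounds follow from Lemma 5.1 with $N=n^d$, $M\le dn^{d-1}+2^{d-1}$ and $\omega=d+2^{d-1}$. This proves Theorem 1.4. □

### 5.2 $t$-designs

**Problem.** Given a large $v$ and an admissible $\lambda\le2^{cv^t}$, find indecomposable $t$-$(v,k,\lambda)$ designs.

We use the minimum degree form of the existence theorem for designs; see Keevash [13] and Glock, Kühn, Lo and Osthus [10]. For a family $\mathcal G$ of $t$-sets, let $\deg_{\mathcal G}(S)$ count the members containing $S$.

**Theorem 5.2** [10] *For all $k>t\ge1$ and $\lambda_0\ge1$ there are $\gamma>0$ and $v_0$ with the following property. Let $\mathcal G$ be a family of $t$-subsets of a set of size $v\ge v_0$. Suppose that $\deg_{\mathcal G}(S)\ge(1-\gamma)v$ for every $(t-1)$-set $S$, and that $\binom{k-i}{t-i}$ divides $\lambda_0\deg_{\mathcal G}(S)$ for every $i$-set $S$ with $0\le i<t$. Then some family of $k$-sets covers each member of $\mathcal G$ exactly $\lambda_0$ times and covers no other $t$-set.*

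**Solution.** Put $Q=\prod_{i<t}\binom{k-i}{t-i}$, and choose $\gamma<1$ that works for all $\lambda_0\le Q$. Choose a power $m$ of $q$ with $\gamma v/(2kq)<m\le\gamma v/(2k)$.

Place $k$ disjoint copies of $G$ in $\{1,\dots,v\}$. An array $X$ of index $\lambda$ from Proposition 4.1 becomes a multiset of $k$-sets. It covers each $t$-set that meets $t$ different copies exactly $\lambda$ times. Let $\mathcal G$ consist of the other $t$-sets, none of which is covered by $X$. Its $(t-1)$-degrees are at least $v-t+1-km\ge(1-\gamma)v$.

For an $i$-set $S$, each block of $X$ containing $S$ covers $\binom{k-i}{t-i}$ of the $t$-sets containing $S$. Together with admissibility, this shows that $\binom{k-i}{t-i}$ divides $\lambda\deg_{\mathcal G}(S)$.

Write $\lambda=\lambda_0+jQ$ with $1\le\lambda_0\le Q$. Theorem 5.2 applies to $\mathcal G$ with each of the indices $\lambda_0$ and $Q$. Adding the first family and $j$ copies of the second to $X$ gives a $t$-$(v,k,\lambda)$ design.

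Only blocks of $X$ cover $t$-sets outside $\mathcal G$. So a subdesign of index $r$ restricts to an orthogonal array $Y\le X$ of index $r$, and $r\in\{0,\lambda\}$. The design is indecomposable.

Different arrays $X$ give different designs, and every multiple of $Q$ is admissible. Taking the largest multiple of $Q$ allowed by Proposition 4.1 gives $2^{\Omega(v^{k+t})}$ designs. The upper bounds follow from Lemma 5.1 with $M=\binom vt$, $N=\binom vk$ and $\omega=\binom kt$. This proves Theorem 1.5. □

## 6 Concluding Remarks

By Lemma 5.1, the cone of magic arrays of fixed dimension $d\ge2$ has only $2^{O(n^{d-1}\log n)}$ extreme rays. On these cones, the Hilbert basis is therefore larger than any fixed power of the number of extreme rays once $n$ is large. This limits every counting method that starts by listing the Hilbert basis; see [6] for an approach that does not.

Theorem 1.3 gives no numerical prediction for orders within computational reach, since $n/(4e\ln^2n)<1$ for $2\le n\le300$. We have not determined the linear term of the largest magic constant for $d=2$, nor the constants in the exponents of Theorems 1.4 and 1.5.
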